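# Bi-Criteria Metric Distortion Against the Best Committee

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting rule that sees only rankings can compensate for the missing distances by electing more candidates. Banihashem et al. measured this effect against the best single candidate, with each voter served by her nearest winner. For the max-cost, they showed that four seats match that candidate on the line, while in general metrics no fixed number of seats improves on the factor 3. We determine how far these guarantees extend when the benchmark is the best committee of $r\ge2$ candidates.

For the max-cost in general metrics, the barrier rises from 3 to exactly 5. No deterministic rule does better, even if it elects all candidates but one. A polynomial-time rule attains 5 with $2^{r-1}$ seats, the fewest that allow any finite guarantee. On the line, assuming no ties in distance, the optimal deterministic max-cost distortion with $k$ seats is $\infty$, $3$, $2$, $3/2$ or $1$ according as $\lfloor k/2^{r-1}\rfloor$ is $0$, $1$, $2$, $3$ or larger. For the sum-cost in the same setting with $n\ge2^r$ voters, matching the best $r$-committee takes $\Theta(2^r(1+\log(n/2^r)))$ seats.

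## 1 Introduction

Elections ask voters to rank candidates, although the quality of an outcome depends on how strongly they feel. The metric distortion framework [1] quantifies what rankings lose. Voters and candidates lie in an unknown metric space, voters rank by distance, and a rule is judged by the worst ratio between its cost and the optimum. The usual costs are the sum of the voters' distances (utilitarian) and their maximum (egalitarian).

For one winner, the best deterministic ratio is 3 [1, 9]. Banihashem et al. [2] allowed the rule to elect $k$ winners, charged each voter her distance to the nearest one, and kept the best single candidate as the benchmark. On the line, two seats match this benchmark for the sum-cost, and two, three and four seats give max-cost ratios $2$, $3/2$ and $1$. In the plane, the max-cost ratio stays at 3 even if only one candidate is left out.

A committee is more naturally compared with another committee. For a benchmark of $r$ candidates, [2] gives only a negative result: fewer than $2^{r-1}$ seats leave the ratio unbounded. What can a rule achieve once it has that many seats, and what does it gain from more?

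We answer both questions exactly for the max-cost, in general metrics and on the line. For the sum-cost on the line, we find the number of seats needed to match the benchmark, up to a constant factor.

### 1.1 Our contribution

The *$r$-distortion* of a rule is the worst ratio between its cost and that of the best committee of at most $r$ candidates. All results for the line assume that no voter is equidistant from two candidates.

Our main result shows that the guarantee of 3 fails for every $r\ge2$ and identifies its replacement.

**Theorem 1.** *Let $r\ge2$, and consider the max-cost in general metrics.*

1. *Every deterministic rule that elects at most $m-1$ of the $m$ candidates has $r$-distortion at least 5. So does every randomized rule with a fixed number of seats.*
2. *A deterministic polynomial-time rule with $2^{r-1}$ seats has $r$-distortion at most 5.*

Thus the optimal distortion drops from infinity to 5 at $2^{r-1}$ seats and never drops again. For $r=1$, the plane is as hard as an arbitrary metric [2]. For larger $r$ this is no longer true.

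**Corollary 2.** *Fix $r\ge1$ and $\ell\ge2$. In Euclidean space $\mathbb R^\ell$, the optimal deterministic max-cost $r$-distortion with $k$ seats tends to 3 as $k\to\infty$.*

On the line we obtain the whole trade-off. The case $r=1$ is due to [2].

**Theorem 3.** *Let $r,k\ge1$ and $t=\min\{4,\lfloor k/2^{r-1}\rfloor\}$. On the line, the optimal max-cost $r$-distortion of a deterministic rule with $k$ seats is $\alpha_t$, where*
$$(\alpha_0,\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(\infty,\ 3,\ 2,\ 3/2,\ 1).$$
*In particular, matching the best $r$-committee takes exactly $2^{r+1}$ seats.*

The sum-cost benchmark can also be matched on the line, but the number of seats must grow with the electorate.

**Theorem 4.** *Let $r\ge2$, and consider the sum-cost on the line with $n\ge2^r$ voters. A deterministic polynomial-time rule attains $r$-distortion 1 with at most $2^r(16+14\log_2(n/2^r))$ seats. For every fixed $\alpha\ge1$, a deterministic rule with $r$-distortion at most $\alpha$ needs $\Omega(2^r(1+\log(n/2^r)))$ seats.*

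| Objective | Metric space | Seats $k$ | Lower bound | Upper bound |
|---|---|---|---|---|
| Sum | Line | $k\ge2^r(16+14\log_2(n/2^r))$ | 1 | **1** |
| Max | Line | $k\ge2^{r+1}$ | 1 | **1** |
| Max | Line | $3\cdot2^{r-1}\le k<2^{r+1}$ | **3/2** | **3/2** |
| Max | Line | $2^r\le k<3\cdot2^{r-1}$ | **2** | **2** |
| Max | Line | $2^{r-1}\le k<2^r$ | **3** | **3** |
| Max | Line or general | $k<2^{r-1}$ | ∞ [2, 3] | – |
| Max | $\mathbb R^\ell$, fixed $\ell\ge2$ | $k\to\infty$ | 3 [2] | **3 + o(1)** |
| Max | General | $k\ge2^{r-1}$ | **5** | **5** |

*Table 1: Deterministic $r$-distortion for $r\ge2$. Bold entries are proved here. The first row assumes $n\ge2^r$.*

We do not determine the Euclidean distortion for finite $k$, or the leading constant in Theorem 4.

The main tool is an elimination procedure (Section 3). Given a greedily built committee with more than $2^{r-1}$ members, it finds a voter and a new candidate whose distance is at most five times the optimum in every consistent metric. Repeating this eventually produces a committee of the required size.

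### 1.2 Related works

Caragiannis, Shah and Voudouris [4] showed that, without extra seats, nearest-member committee elections have unbounded distortion for $r\ge3$. For $r=1$ and the sum-cost, Peters [11] recently derived distortion $1+O(1/k)$ in general metrics from undominated committees.

Besides [2], the closest work is that of Burkhardt et al. [3], who study the special case in which the voters are the candidates. For the max-cost, they obtain distortion 2 with $2^{r-1}$ centers and prove that $\Omega(2^r)$ centers are necessary. Their rule asks each chosen center for the farthest point of its cluster. That information is unavailable in our model, where candidates cast no ballots and a voter may be far from all of them. For the sum-cost, they obtain constant distortion with constant probability using $O(\log n)^{r-1+o(1)}$ centers, and prove a lower bound of $\Omega(2^r\log n)$. The lower bound in Theorem 4 is a version of theirs on the line. The new part of that theorem is that this many seats give distortion 1.

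Other works keep the committee size fixed and allow distance queries [3, 7, 8, 12]. Among them, Fotakis, Gourvès and Patsilinakos [7] partition the line hierarchically, as we do in Section 4.

We use several further existing ideas. The greedy scan in Section 3 follows Hochbaum and Shmoys [10], and the potential function there is the one behind Kraft's inequality and Huffman merging. The doubling construction in Section 5 comes from [2, 3]. Our general lower bound extends the metrics with voter–candidate distances 1 and 3 used by Charikar and Ramakrishnan [5].

## 2 Preliminaries

**Election.** An election has a set $V$ of $n$ voters and a set $C$ of $m$ candidates. Each voter $v$ has a strict ranking $\succ_v$ of $C$, headed by her *favorite* $p(v)$. A *prefix* of a ranking is a nonempty initial segment.

**Metric space.** Voters and candidates occupy points of a metric space, possibly coinciding. The metric $d$ is *consistent* if $c\succ_vc'$ implies $d(v,c)\le d(v,c')$. On the line we require strict inequality, and we identify voters and candidates with their positions.

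**Social cost.** For a nonempty $S\subseteq C$, let $d(v,S)=\min_{c\in S}d(v,c)$. The *sum-cost* of $S$ is $\sum_vd(v,S)$, and its *max-cost* is $\max_vd(v,S)$. For the objective at hand, $\mathrm{OPT}_r$ is the least cost of a set of at most $r$ candidates.

**Voting rule and distortion.** A rule with $k$ seats maps the rankings to a set of at most $k$ candidates. Its $r$-distortion is the infimum of all $\alpha$ such that its cost is at most $\alpha\,\mathrm{OPT}_r$ for every election and consistent metric. For randomized rules we use the expected cost. Elections with one candidate show that the distortion is at least 1.

The following facts about the line are known [2, 6]. We include a short proof.

**Lemma 5.** *On the line:*

- *(a) If a candidate $c$ satisfies $c<p(v)$, then $c<v$. If $c>p(v)$, then $c>v$.*
- *(b) If voters satisfy $u\le v$, then $p(u)\le p(v)$.*
- *(c) The order of the favorites can be computed in polynomial time, up to reflection.*

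*Proof.* A voter prefers the right one of two candidates exactly when she lies to the right of their midpoint. This gives (a) and (b).

It also shows that two voters disagree on exactly those pairs whose midpoint lies between them. So the number of disagreements is additive along the line. A voter who disagrees most with an arbitrary fixed voter therefore has the ranking of an extreme voter. Sorting by disagreement with her orders the distinct rankings along the line, and (b) then orders the favorites. ∎

Reflection preserves costs, so we assume that the computed order is the true one.

## 3 General metric election: certifying nearby candidates

This section proves the upper bound of Theorem 1 and Corollary 2. Fix an integer $q\ge1$. For a consistent metric, let $\delta=\max_vd(v,p(v))$. Let $D_q$ be the least $D$ such that $V$ can be partitioned into at most $q$ sets of diameter at most $D$.

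The rule maintains a prefix $P_v$ of each voter's ranking. Every candidate in $P_v$ will be within $3\delta+D_q$ of $v$, whichever consistent metric is the true one. Prefixes are extended using the following certificate.

**Definition 6 (Witness).** A *witness* for a voter $y$ is a sequence $z_1,\dots,z_q$ of distinct voters other than $y$ such that $p(y)\succ_{z_i}p(z_j)$ whenever $i<j$.

**Algorithm 1 (Certify).** Set $P_v=\{p(v)\}$ for every $v$, and repeat the following steps.

1. Start with an empty sequence $U$ and scan the voters. Append $v$ if $P_v$ contains the favorite of no current member of $U$.
2. If $|U|\le2^{q-1}$, return $\{p(u):u\in U\}$.
3. Otherwise obtain $y,z_1,\dots,z_q$ from Eliminate$(U)$. Extend $P_y$ down to the candidate that $y$ ranks highest among $p(z_1),\dots,p(z_q)$.

The sequence $U=(u_1,\dots,u_N)$ built in Step 1 satisfies
$$p(u_i)\notin P_{u_j}\qquad\text{for all }i<j.\tag{1}$$
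In particular, its members have distinct favorites. Given a subset $T$ of $U$, call $y\in T$ *isolated* if $P_y$ contains the favorite of no other member of $T$.

**Algorithm 2 (Eliminate).** Set $T=U$ and give each member $u$ an empty list $L(u)$. While $|T|\ge2$, perform the following steps.

1. If some member of $T$ is not isolated, let $z$ be the last such member in the order of $U$. Otherwise let $z$ be a member of $T$ with a shortest list.
2. Let $y$ be the member of $T\setminus\{z\}$ whose favorite $z$ ranks highest.
3. Append $z$ to $L(y)$ and delete $z$ from $T$.

Return the surviving voter and the first $q$ entries of her list.

### 3.1 Analysis

**Theorem 7.** *Certify runs in polynomial time and returns at most $2^{q-1}$ candidates. In every consistent metric, their max-cost is at most $3\delta+D_q$.*

We first show what a witness certifies.

**Lemma 8.** *If $z_1,\dots,z_q$ is a witness for $y$, then $\min_id(y,p(z_i))\le3\delta+D_q$ in every consistent metric.*

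*Proof.* Two of the $q+1$ voters $y,z_1,\dots,z_q$ are within $D_q$ of each other. If they are $y$ and $z_i$, then $d(y,p(z_i))\le D_q+\delta$.

Otherwise they are $z_i$ and $z_j$ with $i<j$. The witness property gives
$$d(z_i,p(y))\le d(z_i,p(z_j))\le D_q+\delta.$$
Hence
$$d(y,p(z_i))\le d(y,p(y))+d(p(y),z_i)+d(z_i,p(z_i))\le3\delta+D_q.\qquad∎$$

Next we show that an oversized committee always yields new information.

**Lemma 9.** *Suppose $U$ satisfies (1) and $|U|>2^{q-1}$. Then Eliminate returns a voter $y$ and a witness $z_1,\dots,z_q$ for $y$ with $p(z_i)\notin P_y$ for every $i$.*

*Proof.* Consider an iteration that selects $z$ and $y$. We claim that, just before $z$ is deleted,

- (i) $y$ is isolated, and
- (ii) $|L(z)|\le|L(y)|$.

Both claims are immediate if all members of $T$ are isolated. Otherwise $z$ is not isolated, so $P_z$ contains another member's favorite. Since $P_z$ is a prefix, it contains $p(y)$. By (1), $y$ comes after $z$ in $U$. As $z$ is the last member that is not isolated, (i) follows.

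Thus only isolated voters ever receive list entries. An isolated voter stays isolated as $T$ shrinks. So a voter who is not isolated has an empty list, which proves (ii).

Now consider the potential
$$\Phi=\sum_{u\in T}2^{|L(u)|}.$$
An iteration changes $\Phi$ by $2^{|L(y)|}-2^{|L(z)|}$, which is nonnegative by (ii). Initially $\Phi=|U|>2^{q-1}$. Hence the survivor $y$ has at least $q$ entries in her list. Call the first $q$ of them $z_1,\dots,z_q$.

When $z_i$ was deleted, every $z_j$ with $j>i$ was still in $T$. Step 2 therefore gives $p(y)\succ_{z_i}p(z_j)$, so the sequence is a witness. By (i), $p(z_i)\notin P_y$. ∎

*Proof of Theorem 7.* Fix a consistent metric. We show that $d(v,c)\le3\delta+D_q$ holds throughout for all $v$ and all $c\in P_v$. It holds initially. In Step 3 of Certify, the candidate to which $P_y$ is extended is a nearest one to $y$ among the $p(z_i)$. By Lemmas 8 and 9 it satisfies the bound, and so does every candidate that $y$ ranks above it.

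By Lemma 9, each execution of Step 3 strictly lengthens a prefix. So there are at most $nm$ rounds. In the last round, the scan ensures that every $P_v$ contains an elected candidate. ∎

*Proof of Theorem 1(2).* For the max-cost, $\delta\le\mathrm{OPT}_r$. Grouping the voters by their nearest member of an optimal committee gives $D_r\le2\,\mathrm{OPT}_r$. Apply Theorem 7 with $q=r$. ∎

When the voters are the candidates, $\delta=0$, and we recover the factor 2 of [3].

*Proof of Corollary 2.* By the standard volume bound, a ball of radius $\rho$ in $\mathbb R^\ell$ is covered by at most $(1+4/\varepsilon)^\ell$ balls of radius $\varepsilon\rho/2$. So $q=r\lceil(1+4/\varepsilon)^\ell\rceil$ gives $D_q\le\varepsilon\,\mathrm{OPT}_r$, and Theorem 7 gives distortion at most $3+\varepsilon$.

Conversely, [2, Theorem 4] shows that every deterministic rule electing fewer than $m$ candidates has max-cost 1-distortion at least 3 in the plane. Since $\mathrm{OPT}_r\le\mathrm{OPT}_1$, this also bounds the $r$-distortion. ∎

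## 4 Line metric upper bounds

### 4.1 Sum-cost objective

We prove the upper bound of Theorem 4. The rule works separately at each scale $Q=1,2,4,\dots$ up to $n$. Its committee $S$ consists of all candidates elected at any scale.

At scale $Q$, scan the favorites from left to right and add up the numbers of voters who rank them first. Whenever the total reaches at least $Q$, declare the current candidate a *$Q$-marker* and reset the total to zero. This has three consequences:

- There are at most $n/Q$ markers.
- A run of consecutive favorites that at least $Q$ voters rank first contains a marker.
- If $e<e'$ are consecutive markers, at least $Q$ voters have their favorite in $(e,e']$.

Call the following procedure on the list of all $Q$-markers, with $h=1$.

**Algorithm 3 (Trim$(R,h)$).**

1. If $|R|\le14$, elect all of $R$ and stop.
2. Elect the first six and the last six members of $R$. These are its two *blocks*. Let $a$ be the last member of the left block and $b$ the first member of the right block.
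3. For each remaining marker, fix a voter who ranks it first. Put the marker in $R_a$ if she prefers $a$ to $b$, and in $R_b$ otherwise.
4. Elect and remove the rightmost member of $R_a$ and the leftmost member of $R_b$, if they exist.
5. If $h<r$, call Trim$(R_a,h+1)$ and Trim$(R_b,h+1)$.

A scale elects at most $\min\{14\cdot2^r,\ n/Q\}$ candidates. At most $1+\log_2(n/2^r)$ scales have $Q\le n/2^r$, and the other scales together elect at most $2\cdot2^r$ candidates. This gives the stated number of seats.

Scale 1 elects both extreme favorites. So every unelected favorite lies in a *gap*, that is, an open interval between consecutive members of $S$.

**Lemma 10.** *If a gap of length $g$ contains a $Q$-marker, then there are $r$ blocks at scale $Q$ whose convex hulls are pairwise more than $g$ apart.*

*Proof.* By Lemma 5(a), every marker left in $R_a$ after Step 4 lies to the left of the voter fixed for the removed marker. That voter lies to the left of $(a+b)/2$. So after Step 4, $R_a$ lies in the open left half of $(a,b)$. Symmetrically, $R_b$ lies in the open right half.

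The marker in the gap is never elected, so it passes through $r$ nested calls and survives Step 4 in each. Let $a_h,b_h$ be the candidates of Step 2 in call $h$. Both are elected, so $(a_h,b_h)$ contains the gap.

From call $h$, take the block on the side opposite the half that contains our marker. All markers of later calls lie in that half. For $h<r$, their distance from the chosen block therefore exceeds
$$(b_h-a_h)/2>b_{h+1}-a_{h+1}\ge g.\qquad∎$$

Fix any committee $O$ of at most $r$ candidates. For $\tau>0$, define the voters who lose and gain more than $\tau$ under $S$:
$$B_\tau=\{v:d(v,S)-d(v,O)>\tau\},\qquad G_\tau=\{v:d(v,O)-d(v,S)>\tau\}.$$

**Lemma 11.** *For every $\tau>0$, $|G_\tau|\ge|B_\tau|$.*

*Proof.* Assume $B_\tau\ne\emptyset$. Call $o\in O$ *exposed* if $d(o,S)>\tau$, and let $j$ be the number of exposed members.

Let $v\in B_\tau$. Her favorite is unelected, so it lies in a gap. By Lemma 5(a), she lies in the same gap. Her nearest $o\in O$ is closer to her than both endpoints, so it too lies in the gap. Moreover,
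$$d(o,S)\ge d(v,S)-d(v,o)>\tau.$$
Thus the gap contains an exposed member and is longer than $2\tau$.

It follows that one such gap contains at least $|B_\tau|/j$ voters of $B_\tau$, together with their favorites. Let $Q$ be the largest power of two not exceeding the number of these voters. Then $2jQ>|B_\tau|$, and the gap contains a $Q$-marker.

Lemma 10 gives $r$ blocks whose hulls are pairwise more than $2\tau$ apart. There are at most $r-j$ unexposed members of $O$, and each is within $\tau$ of at most one hull. So we can choose $j$ blocks whose hulls are more than $\tau$ from all unexposed members.

A chosen block $e_1<\dots<e_6$ has four *windows* $(e_{i-1},e_{i+1})$, for $2\le i\le5$. An exposed member lies in at most two of these $4j$ windows. Hence at least $2j$ windows contain no exposed member. The endpoints of such a window are elected, so every member of $O$, exposed or not, is more than $\tau$ from it.

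At least $Q$ voters have their favorite in $(e_{i-1},e_i]$, and by Lemma 5(a) they lie in the window $(e_{i-1},e_{i+1})$. If that window contains no exposed member, they all belong to $G_\tau$. These sets of voters are disjoint for different windows. Therefore $|G_\tau|\ge2jQ>|B_\tau|$. ∎

Integrating over $\tau$ completes the proof of the upper bound:
$$\sum_vd(v,O)-\sum_vd(v,S)=\int_0^\infty\bigl(|G_\tau|-|B_\tau|\bigr)\,d\tau\ge0.$$

### 4.2 Max-cost objective

We prove the upper bounds of Theorem 3. Write $\rho=\mathrm{OPT}_r$. Every voter is within $\rho$ of her favorite, and no $r+1$ voters are pairwise more than $2\rho$ apart. If $r=t=1$, any favorite has cost at most $3\rho$, so we exclude this case.

The rule builds a binary tree of *cells*, which are sets of voters, with root $V$ at depth 0. A cell is split using two of its members' favorites, its *anchors* $a<b$. Voters who prefer $a$ to $b$ form the left child, and the others form the right child.

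- For $t\le3$, the anchors are the extreme favorites of the cell. A cell with only one favorite is not split.
- For $t=4$, the anchors are the second favorite from each end. A cell with at most four favorites is not split.

Splitting stops at depth $H$. Each leaf then elects the following favorites of its members, when they exist.

| $t$ | $H$ | Elected by a leaf |
|---|---|---|
| 1 | $r-2$ | The two extremes |
| 2 | $r-1$ | The two extremes |
| 3 | $r-1$ | The two extremes, plus the second from the right (for a left child or the root) or the second from the left (for a right child) |
| 4 | $r-1$ | The two leftmost and the two rightmost |

The resulting committee $S$ has at most $t\cdot2^{r-1}$ members.

**Lemma 12.** *The max-cost of $S$ is at most $\alpha_t\rho$.*

*Proof.* Suppose $d(v,S)>\alpha_t\rho$. Then $p(v)\notin S$. A leaf of depth less than $H$ elects all its favorites, so the cells containing $v$ form a path $X_0\supset\dots\supset X_H$. We prove two claims.

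- **(A)** $X_H$ contains $r+1-H$ voters who are pairwise more than $2\rho$ apart.
- **(B)** For each $i<H$, some voter of $X_i$ is more than $2\rho$ from every voter of $X_{i+1}$.

Together they give $r+1$ voters pairwise more than $2\rho$ apart, a contradiction.

**Case $t=4$.** Every cell on the path has at least five favorites. By Lemma 5(a), the extreme voters of each such cell lie on opposite sides of its anchor interval. Also, $v$ lies between the anchors of $X_H$. These anchors are elected, so they are more than $2\rho$ apart. This proves (A).

Let $X_i$ have anchors $a,b$ with midpoint $\mu$. By symmetry, suppose $X_{i+1}$ is its left child, with anchors $a',b'$. By Lemma 5(b), the child's favorites form an initial segment of the parent's, so $a'=a$. The child's rightmost voter lies between $b'$ and $\mu$. Hence
$$b-\mu=\mu-a>b'-a'.$$
By induction up the path, $b'-a'>2\rho$. The rightmost voter of $X_i$ lies beyond $b>\mu+2\rho$, which proves (B).

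**Case $t\le3$.** The extreme voters of a cell are now within $\rho$ of its respective anchors. If the anchors of $X_i$ are more than $6\rho$ apart, its extreme voters lie more than $2\rho$ from their midpoint, on opposite sides. Then (B) holds for $i$. Anchor intervals are nested, so it suffices to prove (A) and, when $H\ge1$, that the anchors of $X_{H-1}$ are more than $6\rho$ apart.

Let $a<b$ be the anchors of $X_H$. Both are elected, and $v$ lies between them.

If $t=1$, then $v$ is more than $3\rho$ from both anchors, so $b-a>6\rho$. Also, $v$ and the two extreme voters of $X_H$ are pairwise more than $2\rho$ apart. This gives both statements.

If $t\in\{2,3\}$, assume by symmetry that $X_H$ is a left child or the root. Let $x$ be its rightmost voter. We claim that $x>a+3\rho$.

- For $t=2$, we have $b>a+4\rho$ and $x\ge b-\rho$.
- For $t=3$, let $c$ be the second favorite from the right. Then $v$ lies between the elected candidates $a$ and $c$, so $c>a+3\rho$. By Lemma 5(a), $x>c$.

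The leftmost voter of $X_H$ is at position at most $a+\rho$, so (A) follows. If $H\ge1$, the parent has the same left anchor $a$, and the midpoint of its anchors lies beyond $x$. Its anchors are therefore more than $6\rho$ apart. ∎

## 5 Lower bounds on the distortion factor

Our lower bounds on the line use elections in which no candidate can safely be omitted. Let $\mathcal E$ be an election with an ordered list of candidates. A *placement* is a consistent embedding in the line, without ties, that puts the candidates in the listed order.

Set $\mathcal E^{(0)}=\mathcal E$. Form $\mathcal E^{(h+1)}$ from a left and a right copy of $\mathcal E^{(h)}$, listing the left copy first. Each voter ranks her own copy first, as before. Left voters then rank the right copy in listed order, and right voters rank the left copy in reverse order.

**Lemma 13.** *Fix one of the $2^h$ copies of $\mathcal E$ in $\mathcal E^{(h)}$, a placement of that copy, and $\eta>0$. The placement extends to $\mathcal E^{(h)}$ so that:*

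- *every candidate outside the copy is at distance at least 3 from every voter in it;*
- *some $h$ candidates serve all voters outside the copy within distance $\eta$.*

*Proof.* We use induction on $h$, the case $h=0$ being trivial. Place the half containing the chosen copy by induction. The other half is the same election, so it also has a placement. Shrink that placement to diameter at most $\eta$. Put it on the appropriate side, at a distance exceeding 3 and both diameters. This induces the required rankings, and any one of its candidates serves all its voters within $\eta$. ∎

### 5.1 Lower bound for the sum-cost

*Proof of the lower bound in Theorem 4.* Let
$$\beta=\lceil3\alpha\rceil+4,\qquad M=1+\lfloor\log_\beta(n/2^{r-1})\rfloor.$$
The election $\mathcal E$ has candidates $c_1,\dots,c_M$. For each $j$ it has $w_j=\beta^{M-j}$ voters of type $j$, with the ranking used in [2]:
$$c_j\succ c_{j-1}\succ\dots\succ c_1\succ c_{j+1}\succ\dots\succ c_M.$$
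The election $\mathcal E^{(r-2)}$ has at most $2^{r-1}\beta^{M-1}\le n$ voters. Duplicate a voter of type 1 until there are exactly $n$, and always place the duplicates with the original.

Suppose the rule omits $c_a$ in some copy. For small $\eta>0$, place $c_j$ and the voters of type $j$ of that copy at $\eta3^{j-a}$ if $j<a$, and at $3^{j-a}$ if $j\ge a$. The positions are positive and each is at least three times the previous one, so this is a placement. Extend it by Lemma 13.

The voters of type $a$ pay at least $(1-\eta)w_a$ in total. On the other hand, $c_1$, $c_a$ and the $r-2$ candidates from Lemma 13 have cost at most
$$n\eta+\sum_{j>a}w_j3^{j-a}\le n\eta+\frac{3w_a}{\beta-3}.$$
Letting $\eta\to0$ shows that the distortion is at least $(\beta-3)/3>\alpha$. So the rule must elect every candidate, and their number is
$$2^{r-2}M\ge\frac{2^{r-2}\bigl(1+\log_2(n/2^r)\bigr)}{\log_2\beta}.\qquad∎$$

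### 5.2 Lower bounds for the max-cost

We begin with general metrics, where the hard profile is a Condorcet cycle.

*Proof of Theorem 1(1).* Take $m\ge2$ voters, with $v_i$ ranking
$$c_i\succ c_{i+1}\succ\dots\succ c_m\succ c_1\succ\dots\succ c_{i-1}.$$
A deterministic rule omits some candidate. After rotating the labels, assume it is $c_m$. For $i,j<m$, set
$$d(v_i,c_j)=\begin{cases}1&\text{if }j\ge i,\\3&\text{if }j<i.\end{cases}$$
Among the points with indices below $m$, put any two voters at distance 2, and any two candidates at distance 2. Every triangle has sides $(1,1,2)$, $(1,2,3)$, $(2,3,3)$ or $(2,2,2)$, so this is a metric.

Add $c_m$ at distance 3 from these voters and distance 4 from these candidates. Any two of the new distances differ by at most 1 and sum to at least 6, so the triangle inequality still holds. Finally, attach $v_m$ to $c_m$ by an edge of length 1. That is, $d(v_m,x)=1+d(c_m,x)$ for all $x\ne v_m$.

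Along the ranking of $v_i$ with $i<m$, the distances are 1 up to $c_{m-1}$ and 3 afterwards. Along the ranking of $v_m$ they are $1,5,\dots,5$. So $d$ is consistent.

The committee $\{c_{m-1},c_m\}$ has max-cost 1. Every committee without $c_m$ leaves $v_m$ at distance 5. This proves the deterministic bound.

A randomized rule with $k$ seats omits some candidate with probability at least $1-k/m$. In the corresponding metric, its expected cost is at least $5-4k/m$. Let $m\to\infty$. ∎

Ties are not essential to this example. Define $d'(v,c)=1+i/m$ when $v$ ranks $c$ in position $i$, and set $d'=1$ on all other pairs of distinct points. Its nonzero values lie in $[1,2]$, so $d'$ is a metric. Then $d+\varepsilon d'$ induces the rankings strictly and gives the same bound as $\varepsilon\to0$.

Lastly, we show that every step of the trade-off on the line is optimal.

*Proof of the lower bounds in Theorem 3.* The case $t=4$ is trivial. For $t\le3$, we use an election $\mathcal E_t$ with $t+1$ voters and $t+1$ candidates. The election $\mathcal E_0$ has one voter, placed at its only candidate. The others have the following rankings, listed by voter and written as sequences of candidate indices:

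- $\mathcal E_1$: $12,\ 21$.
- $\mathcal E_2$: $123,\ 213,\ 321$.
- $\mathcal E_3$: $1234,\ 2134,\ 3421,\ 4321$.

For small $\varepsilon>0$, each row below is a placement. The first is the classical two-candidate example, and the rest are from [2]. In each row, $c_i$ is within $\rho$ of every voter, while $v_i$ is at distance at least $\lambda$ from every other candidate.

| $t$ | $i$ | Voters | Candidates | $\rho$ | $\lambda$ |
|---|---|---|---|---|---|
| 1 | 1 | $-1,\ 1$ | $0,\ 2-\varepsilon$ | 1 | $3-\varepsilon$ |
| 2 | 1 | $-1,\ 1/2,\ 1$ | $0,\ 1-\varepsilon,\ 1+\varepsilon/2$ | 1 | $2-\varepsilon$ |
| 2 | 2 | $-1,\ 0,\ 1$ | $-2+\varepsilon,\ 0,\ 2-\varepsilon/2$ | 1 | $2-\varepsilon$ |
| 2 | 3 | $-1,\ -1+\varepsilon,\ 1$ | $-1,\ -1+\varepsilon,\ 0$ | 1 | $2-\varepsilon$ |
| 3 | 1 | $-2,\ 1-\varepsilon,\ 2-\varepsilon,\ 2$ | $0,\ 1,\ 2-\varepsilon,\ 2$ | 2 | $3$ |
| 3 | 2 | $-2,\ -1-\varepsilon,\ 2-\varepsilon,\ 2$ | $-4+\varepsilon,\ 0,\ 2-\varepsilon,\ 2$ | 2 | $3-2\varepsilon$ |

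The elections $\mathcal E_1$ and $\mathcal E_3$ are invariant under reversing all indices, so reflection supplies the missing values of $i$.

The election $\mathcal E_t^{(r-1)}$ has $(t+1)2^{r-1}>k$ candidates. The rule therefore omits some $c_i$ in some copy. Place that copy according to the corresponding row, or at a single point if $t=0$, and extend the placement by Lemma 13.

For $t\ge1$, take $\eta\le1$. Then $c_i$ and the $r-1$ candidates from Lemma 13 give $\mathrm{OPT}_r\le\rho$, while the rule pays at least $\lambda$. As $\varepsilon\to0$, the ratio $\lambda/\rho$ tends to $\alpha_t$.

For $t=0$, we have $\mathrm{OPT}_r\le\eta$, while the rule pays at least 3. Letting $\eta\to0$ shows that the distortion is unbounded. ∎
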